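\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\Argmin}{Argmin}
\def\Opt{\mathrm{Opt}}
\def\bR{{\mathbf R}}
\def\one{{\mathbf 1}}
\def\cA{{\cal A}}\def\cB{{\cal B}}\def\cC{{\cal C}}\def\cD{{\cal D}}
\def\cL{{\cal L}}\def\cO{{\cal O}}\def\cR{{\cal R}}\def\cS{{\cal S}}
\def\cT{{\cal T}}\def\cV{{\cal V}}\def\cX{{\cal X}}
\def\sW{{\mathsf W}}\def\sD{{\mathsf D}}
\def\half{\tfrac12}
\def\la{\langle}\def\ra{\rangle}
\def\wh#1{\widehat{#1}}\def\wt#1{\widetilde{#1}}\def\ov#1{\overline{#1}}
\def\qed{\ \hfill$\square$\par\smallskip}
\def\pf{\noindent{\bf Proof.} }

\begin{document}
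\title{Accelerated first order algorithms for computing\\ linear and polyhedral estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear and polyhedral estimates are nearly minimax in linear inverse problems on ellitopes, but their synthesis requires solving a semidefinite program with matrix variables. Bekri, Juditsky and Nemirovski proposed a bundle method for this task. Its efficiency estimate is $O(\varepsilon^{-2})$, with a constant which depends on the conditioning of the data. It is set up for an invertible observation matrix and loses a factor 2 for linear estimates. We give a deterministic first order algorithm which, for arbitrary data, computes both estimates with risk bounds within the factor $1+\varepsilon$ of the optimal values of their design problems. Up to factors polylogarithmic in the dimensions and in $1/\varepsilon$, it makes $\sqrt{K+L}/\varepsilon$ steps, where $K$ and $L$ are the ellitopic dimensions of the signal set and of the loss. For intersections of ellipsoids and elliptic cylinders, the bound improves to $(K+L)^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}$. Neither bound depends on the numerical values of the data.
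\end{abstract}

\section{Introduction}
We study the cost of synthesizing nearly minimax estimates in the following inverse problem. An unknown signal $x$ from a known convex set $\cX\subset\bR^n$ is seen through
\begin{equation}\label{obs}
\omega=Ax+\sigma\xi\in\bR^m,
\end{equation}
where $\xi$ is random noise, and one wants to estimate $Bx\in\bR^\nu$. A {\em contrast matrix} $H$ defines the {\em linear estimate} $H^T\omega$ and the {\em polyhedral estimate}
\[
B\wh x(\omega),\qquad \wh x(\omega)\in\Argmin_{x\in\cX}\|H^T(\omega-Ax)\|_\infty .
\]
Juditsky and Nemirovski \cite{JN18,JN20,PUP} proved that when the noise is Gaussian and both $\cX$ and the loss are described by {\em ellitopes}, each family contains an estimate which is minimax up to logarithmic factors. Its contrast comes from a semidefinite program, the {\em design problem}. This program has matrix variables along with $K+L$ scalar ones, $K$ and $L$ being the numbers of quadratic forms which describe the two ellitopes.

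Bekri, Juditsky and Nemirovski \cite{BJN} reduced the linear design to the polyhedral one at the price of a factor 2, eliminated the matrix variable, and, for invertible $A$, processed the resulting problem by the Composite Truncated Level method (CTL). Their efficiency estimate \cite[Proposition A.1]{BJN} guarantees relative accuracy $\varepsilon$ after
\begin{equation}\label{ctl}
O(1)\left(\frac{L_\phi\,\Omega}{\varepsilon\,\Opt}\right)^2
\end{equation}
iterations, each with one eigenvalue decomposition. Here $\Opt$ is the optimal value, $L_\phi$ is a Lipschitz constant, and $\Omega$ is the Bregman diameter of a domain supplied by the user. The ratio $L_\phi\Omega/\Opt$ is unbounded already in dimension one.

For general nonsmooth problems of large dimension, a bound like (\ref{ctl}) cannot be improved. We show that for the design problem it can. Let $\wt O(\cdot)$ hide factors polylogarithmic in the dimensions and in $1/\varepsilon$. Theorem \ref{main} replaces (\ref{ctl}) with
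\[
\wt O\big(\sqrt{K+L}\;\varepsilon^{-1}\big)
\]
for all basic ellitopes, and with
\[
\wt O\big(D^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}\big),\qquad D=\min[K,n]+\min[L,\nu],
\]
for intersections of ellipsoids and elliptic cylinders. Nothing is assumed about $A$, no bound on the solution is needed, and the factor 2 disappears.

We know of no earlier data-independent bound for the design problem which is sublinear in $K+L$. Cutting plane methods \cite{JLSW} need about $K+L$ oracle calls per accuracy digit, and Mirror Prox \cite{MP04} has rate $1/\varepsilon$ with a data-dependent constant. The closest results concern two degenerate cases, both with $A=0$ and $\cX$ an intersection of elliptic cylinders. When $\nu=1$, the design problem is $\ell_\infty$ or worst-group regression, which is solved in \cite{Ball,JLS,ManojPatel} with $\wt O(\min[K,n]^{1/3}\varepsilon^{-2/3})$ linear systems. When the loss is Euclidean, it is a covering semidefinite program. Diagonal programs of this kind are solved in $\wt O(1/\varepsilon)$ iterations in \cite{DK}. The width-independent solvers of packing semidefinite programs, such as \cite{ALO}, do not handle the non-diagonal case; see \cite[Section 1.1]{JT} and \cite[Section 5.5.2]{Ovs}.

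Our algorithm is built from known tools. Its outer loop combines matrix multiplicative weights \cite{AK}, a nonquadratic method of multipliers \cite{Bert}, and a prediction step in the spirit of \cite{MP04}. The point is to make the prediction in the factor $V$ of the dual matrix $VV^T$ (cf.\ \cite{BM}). This yields $\wt O(1/\varepsilon)$ strongly convex auxiliary problems, and the squared distances from their solutions to known points sum to $\wt O(1)$. We solve these problems by a level-type variant (cf.\ \cite{Lan}) of ball acceleration \cite{Ball}, and treat the matrix variable by a Schatten norm version of iterative refinement \cite{AKPS}. The idea of charging inner work to the movement of a proximal method is also used in \cite{KOS}. Obtaining relative accuracy by rounding and restarts goes back to \cite{Nes}.

Section \ref{sec:est} recalls the two design problems and shows that they are equivalent. Section \ref{sec:main} states the main result and sets up the algorithm. The algorithm is described and analysed in Section \ref{sec:alg} of the appendix, and its auxiliary problems are solved in Section \ref{sec:aux}. The remaining proofs are in Section \ref{sec:proofs}.

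\section{Linear and polyhedral estimates}\label{sec:est}
\subsection{Estimation problem}
In (\ref{obs}), $\sigma>0$ and $\xi$ is $(0,I_m)$-sub-Gaussian. The error is measured in a norm on $\bR^\nu$ with dual unit ball $\cB_*$. As in \cite{BJN}, the sets $\cX$ and $\cB_*$ are basic ellitopes:
\begin{align*}
\cX&=\{x\in\bR^n:\ \exists t\in\cT:\ x^TT_kx\le t_k,\ k\le K\},\\
\cB_*&=\{y\in\bR^\nu:\ \exists s\in\cS:\ y^TS_\ell y\le s_\ell,\ \ell\le L\}.
\end{align*}
The matrices $T_k,S_\ell$ are positive semidefinite, with $\sum_kT_k\succ0$ and $\sum_\ell S_\ell\succ0$. The sets $\cT\subset\bR^K_+$ and $\cS\subset\bR^L_+$ are convex and compact, have nonempty interiors, and are monotone: $0\le t\le t'\in\cT$ implies $t\in\cT$, and similarly for $\cS$. Their support functions are denoted by $\phi_\cT$ and $\phi_\cS$.

We speak of the {\em box case} when $\cT=[0,1]^K$ and $\cS=[0,1]^L$. Then $\cX$ and $\cB_*$ are arbitrary bounded intersections of ellipsoids and elliptic cylinders centered at the origin. This case includes the losses $\|\cdot\|_2$ and $\|\cdot\|_1$ and the instances used in the experiments of \cite{BJN}.

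\subsection{The estimates}
Let $\Lambda_\lambda=\sum_\ell\lambda_\ell S_\ell$ and $M_\mu=\sum_k\mu_kT_k$, and let $\gamma>0$. The linear design problem is
\begin{equation}\label{lin}
\min_{\lambda\ge0,\,\mu\ge0,\,\Theta,\,H}\left\{\phi_\cS(\lambda)+\phi_\cT(\mu)+\gamma\Tr\Theta:\
\left[\begin{array}{c|c|c}\Lambda_\lambda&\half(B-H^TA)&\half H^T\\ \hline \half(B-H^TA)^T&M_\mu&\\ \hline \half H&&\Theta\end{array}\right]\succeq0\right\},
\end{equation}
and the polyhedral design problem is
\begin{equation}\label{pol}
\Opt=\min_{\lambda\ge0,\,\mu\ge0,\,\Theta\succeq0}\left\{\phi_\cS(\lambda)+\phi_\cT(\mu)+\gamma\Tr\Theta:\
\left[\begin{array}{c|c}\Lambda_\lambda&\half B\\ \hline \half B^T&M_\mu+A^T\Theta A\end{array}\right]\succeq0\right\}.
\end{equation}
Their statistical meaning is as follows \cite[Section 2.2]{BJN}.
\begin{itemize}
\item For $\gamma=\sigma^2$, the objective at a feasible solution to (\ref{lin}) bounds the expected error of $H^T\omega$, uniformly in $x\in\cX$.
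\item Let $\gamma=2\sigma^2\ln(2m/\epsilon_0)$ with $\epsilon_0\in(0,1)$. Given a feasible solution to (\ref{pol}), take as the columns of $\sqrt\gamma H$ an orthonormal eigenbasis of $\Theta$. Then for every $x\in\cX$, with probability at least $1-\epsilon_0$, the error of the polyhedral estimate is at most twice the objective.
\end{itemize}
The nearly minimax estimates of \cite{PUP} are those given by optimal solutions.

\subsection{From polyhedral to linear estimate without loss}
In \cite[Lemma 2.1]{BJN}, the passage from (\ref{pol}) to (\ref{lin}) doubles $\lambda$. A contrast of the classical Gauss--Markov form avoids this.
\begin{lemma}\label{equiv}
A triple $(\lambda,\mu,\Theta)$ is feasible for (\ref{pol}) if and only if $(\lambda,\mu,\Theta,H)$ is feasible for (\ref{lin}) with some $H$. One can take
\begin{equation}\label{Hform}
H=\Theta A\,(M_\mu+A^T\Theta A)^{\dagger}B^T,
\end{equation}
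where $\dagger$ denotes the pseudoinverse. In particular, the optimal value of (\ref{lin}) is $\Opt$.
\end{lemma}

\section{Designing the estimates by a First Order method}\label{sec:main}
\subsection{Main result}
As in \cite{BJN}, we work in exact arithmetic and treat eigenvalue decompositions and simple problems in the scalar variables as primitives. A {\em step} consists of $O(1)$ operations of the following types:
\begin{itemize}
\item[(a)] evaluating the maps $\lambda\mapsto\Lambda_\lambda$, $\mu\mapsto M_\mu$, or their adjoints;
\item[(b)] sums, products, and eigenvalue or singular value decompositions of matrices of sizes $O(m+n+\nu)$, and elementary operations on their spectra and on vectors of dimension $K+L$;
\item[(c)] minimizing an explicit separable convex function over $\cS\times\cT$ or over the set $\{(s,\theta):\theta\ge1,\ s\in\theta(\cS\times\cT)\}$.
\end{itemize}
Operations (a) and (b) are of the kind performed by the oracle of CTL. Operation (c) plays the role of the auxiliary problems of CTL and involves no matrices. Throughout, $O(1)$ stands for absolute constants.

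\begin{theorem}\label{main}
Let $A$ be arbitrary, $B\ne0$, $\gamma>0$, and $\varepsilon\in(0,1)$. Set
\[
\mathfrak L=\ln\frac{m+n+\nu+K+L}{\varepsilon},\qquad D=\min[K,n]+\min[L,\nu].
\]
There is a deterministic algorithm which returns a lower bound $\underline{\Opt}\le\Opt$ and a feasible solution to (\ref{pol}) with objective value at most $(1+\varepsilon)\underline{\Opt}$.
\begin{itemize}
\item[(i)] In general, it makes at most $\mathfrak L^{O(1)}\sqrt{K+L}\;\varepsilon^{-1}$ steps.
\item[(ii)] In the box case it does not use (c) and makes at most $\mathfrak L^{O(1)}\big(D^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}\big)$ steps.
\end{itemize}
\end{theorem}
Together with Lemma \ref{equiv}, this gives
\begin{corollary}
Within the same numbers of steps, one can compute a linear and a polyhedral estimate whose risk bounds are within the factor $1+\varepsilon$ of those given by optimal solutions to (\ref{lin}) and (\ref{pol}), respectively.
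\end{corollary}

\paragraph{Remarks.}
\begin{itemize}
\item The bound (\ref{ctl}) is not uniform in the data. Take the box case with all dimensions equal to 1, $B=T_1=S_1=1$, and $A=\alpha$. Then $\Opt\le1$, while the objective processed by CTL is $\lambda+\mu+\gamma\alpha^{-2}[(4\lambda)^{-1}-\mu]_+$. So (\ref{ctl}) grows at least like $\alpha^{-4}$ as $\alpha\to0$.
\item Up to logarithms, our bounds are smaller than the $K+L$ calls of a cutting plane method when $\varepsilon\gg(K+L)^{-1/2}$ in (i), and when $\varepsilon\gg(K+L)^{-1}$ in (ii). The risk bounds are themselves guaranteed to be tight only up to logarithmic factors, so fixed $\varepsilon$ is the case of statistical interest; \cite{BJN} uses $\varepsilon=0.1$.
\item In the box case with fixed $\varepsilon$, dense data, and all sizes of order $n$, the arithmetic cost is $\wt O(n^{10/3})$ with standard linear algebra. Cutting planes cost about $n^4$. The recent Interior Point bound \cite[Theorem 1.3]{SZ}, applied to (\ref{pol}) with its order of $n^2$ variables, is $n^{9/2+o(1)}$.
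\item We have not optimized the power of $\mathfrak L$, and the power our proof gives is large. We make no claim about practical performance or about optimality of the bounds. On well-conditioned instances and at low accuracy, (\ref{ctl}) may be smaller.
\end{itemize}

\subsection{Setting up Factored Proximal Multiplier algorithm}\label{sec:setup}
Let $\ov n=\nu+n$, $J=L+K$, and $\cR=\cS\times\cT$. Let $R_1,\dots,R_J$ be the $\ov n\times\ov n$ block-diagonal matrices $\Diag(S_\ell,0)$, $\ell\le L$, and $\Diag(0,T_k)$, $k\le K$. Put
\[
E=\gamma^{-1/2}[0_{m\times\nu},A],\qquad C=-\half\left[\begin{array}{c|c}&B\\ \hline B^T&\end{array}\right].
\]
For $z\in\bR^J$ and a symmetric $m\times m$ matrix $Y$, let $\Diag(z;Y)$ be the block-diagonal matrix with blocks $z_1,\dots,z_J,Y$. From now on $\la\cdot,\cdot\ra$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\one$ is the all-ones vector. For symmetric $Q$ and $Z=\Diag(z;Y)$ we set
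\begin{gather*}
\cA(Q)=\Diag\big((\la R_k,Q\ra)_{k\le J};EQE^T\big),\qquad \cA^*(Z)=\sum_kz_kR_k+E^TYE,\\
\phi(Z)=\phi_\cR(z)+\Tr Y.
\end{gather*}
With $z=[\lambda;\mu]$ and $Y=\gamma\Theta$, problem (\ref{pol}) reads
\begin{equation}\label{conic}
\Opt=\min_Z\{\phi(Z):\ Z\succeq0,\ \cA^*(Z)\succeq C\}.
\end{equation}
We call $Q\succeq0$ a {\em certificate} if $\cA(Q)\preceq\Diag(s;I_m)$ for some $s\in\cR$. For such $Q$ and feasible $Z$ we have $\la C,Q\ra\le\la Z,\cA(Q)\ra\le\phi(Z)$, so that $\la C,Q\ra\le\Opt$.

Consider now any problem of the form (\ref{conic}), with symmetric $C$, $R_k\succeq0$, and $\cR$ convex, compact and monotone. We call it {\em $d$-normalized}, where $1\le d\le4J$, if the following holds.
\begin{quote}
{\bf Ass1}: $\one\in\cR$, and $\sum_ks_k\le J$ for all $s\in\cR$.\\
{\bf Ass2}: $R_k\preceq dI$ for all $k$, $\ E^TE\preceq mI$, $\ -I\preceq C\preceq I$, and $\Opt\le1$.\\
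{\bf Ass3}: We know $Z^\circ\succeq0$ with $\cA^*(Z^\circ)=I$ and $\phi(Z^\circ)\le3$.
\end{quote}
\begin{proposition}\label{core}
Given a $d$-normalized problem and $\delta\in(0,1)$, the algorithm FPM of Section \ref{sec:alg} returns a feasible $\wh Z$ and a certificate $\wh Q$ with $\phi(\wh Z)-\la C,\wh Q\ra\le\delta$. With $p=O(1)\ln((J+m+\ov n)/\delta)$, it makes at most $p^{O(1)}\sqrt d\,\delta^{-1}$ steps. In the box case $\cR=[0,1]^J$, it does not use (c) and makes at most $p^{O(1)}(d^{1/3}\delta^{-2/3}+\delta^{-1})$ steps.
\end{proposition}
In Section \ref{sec:proofmain} we reduce (\ref{pol}) to logarithmically many $d$-normalized problems, with $d=K+L$ in general and $d=4D$ in the box case.

\appendix
\section{FPM---Factored Proximal Multiplier algorithm}\label{sec:alg}
\subsection{Situation and goal}
We are given a $d$-normalized problem and $\delta\in(0,1)$, and we want to prove Proposition \ref{core}. Let $p$ be the smallest integer $\ge4$ such that
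\[
2^p\ge2N(J+m+\ov n),\quad\mbox{where } N=\lceil18p/\delta\rceil,
\]
and let $b=1/(2p)$. Then $p\le O(1)\ln((J+m+\ov n)/\delta)$. The algorithm has two versions, which use the sets
\[
\cC=\{(\one,1)\}\ \ \mbox{(box case)},\qquad \cC=\{(s,\theta):\theta\ge1,\ s\in\theta\cR\}\ \ \mbox{(general case)}.
\]
Both sets are closed and convex.

The state of the algorithm consists of a symmetric $\ov n\times\ov n$ matrix $X$ and a matrix $P=\Diag(\pi;\Pi)\succeq\half I$. Put $U=e^{X/2}$. For $V\in\bR^{\ov n\times\ov n}$, let $t_k(V)=\la R_k,VV^T\ra$ and
\begin{align}
\psi(V)&=\min_{(s,\theta)\in\cC}\Big\{\sum_k\big[\pi_k+b(t_k(V)-s_k)\big]_+^p+\half(\theta-1)\Big\},\label{psi}\\
\chi(V)&=\Tr\big(\Pi+b(EVV^TE^T-I)\big)^p,\nonumber\\
F(V)&=\|V-U\|^2-\half\la C,VV^T\ra+\psi(V)+\chi(V).\nonumber
\end{align}
The minimum in (\ref{psi}) is attained. Given a minimizer $(s,\theta)$, we set
\[
\wh P(V)=P+b\big(\cA(VV^T)-\Diag(s;I)\big),\qquad Z(V)=\Diag(z;Y)=[\wh P(V)]_+^{p-1},
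\]
where $[\,\cdot\,]_+$ replaces the eigenvalues with their positive parts.

We need three properties of these objects.

First, $\psi(V)=\Psi(t(V))$ with $\Psi$ convex and nondecreasing, so $\psi$ is convex. The function $\chi$ is convex as well, being the $2p$-th power of the Schatten $2p$-norm of
\begin{equation}\label{Wdef}
W=\big[(\Pi-bI)^{1/2},\ \sqrt b\,EV\big].
\end{equation}
Since $C\preceq I$, the function $F$ is strongly convex with modulus 1.

Second, freezing the minimizer in (\ref{psi}) gives a smooth majorant of the convex function $\Psi$ which touches it at $t(V)$. Hence $\Psi$ is differentiable there, with gradient $pb\,z=z/2$. Consequently,
\begin{equation}\label{grad}
\nabla F(V)=2(V-U)+\big(\cA^*(Z(V))-C\big)V.
\end{equation}
Computing $F(V)$, $Z(V)$ and $\nabla F(V)$ takes one step.

Third,
\begin{equation}\label{optcond}
\phi_\cR(z)+\theta-1\le\la z,s\ra,\qquad\mbox{and in the general case also}\quad\phi_\cR(z)\le1.
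\end{equation}
In the box case the first relation is an identity. In the general case, by the optimality conditions, $(s,\theta)$ minimizes the linear form $\theta'-\la z,s'\ra$ over $(s',\theta')\in\cC$. Comparison with the points $(s',1)$, $s'\in\cR$, gives the first relation. The second holds because the form is bounded below on $\cC$.

\subsection{The algorithm}
{\bf 0.} Set $X_0=-\ln(\ov n)I$ and $P_0=\half I$.

\smallskip\noindent
{\bf 1.} For $j=1,\dots,N$:

{\bf 1.1)} Let $U_j$ and $F_j$ be the matrix $U$ and the function $F$ associated with $(X_{j-1},P_{j-1})$. Find $V_j$ such that
\begin{equation}\label{auxprob}
\|\nabla F_j(V_j)\|\le N^{-1/2}.
\end{equation}
Let $(s^j,\theta_j)$ be the corresponding minimizer in (\ref{psi}), $Z_j=Z(V_j)$, and $Q_j=V_jV_j^T$.

{\bf 1.2)} Set $X_j=X_{j-1}-\half(\cA^*(Z_j)-C)$. Obtain $P_j$ from $\wh P(V_j)$ by raising to $\half$ all eigenvalues which are below $\half$.

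\smallskip\noindent
{\bf 2.} After $i$ iterations, let $\ov Z,\ov Q,\ov s,\ov\theta$ be the averages of $Z_j,Q_j,s^j,\theta_j$ over $j\le i$. Put
\[
\Phi_i=\Tr e^{X_i}+\Tr P_i^p,\qquad\eta_i=\frac{4p+\Phi_i/4}{i},\qquad \wh Z_i=\ov Z+\eta_iZ^\circ,\qquad\wh Q_i=\frac{\ov Q}{\ov\theta+\eta_i}.
\]
The output is $(\wh Z_N,\wh Q_N)$.

\subsection{Convergence analysis}
\begin{proposition}\label{outer}
For $1\le i\le N$, the matrix $\wh Z_i$ is feasible, $\wh Q_i$ is a certificate, and
\begin{equation}\label{master}
\half\Phi_i+\sum_{j\le i}\|V_j-U_j\|^2+\frac i2\big[\phi(\wh Z_i)-\la C,\wh Q_i\ra\big]\le9p.
\end{equation}
\end{proposition}
\pf {\bf 1$^o$.} Let $G=\cA^*(Z_j)-C$, so that $G\succeq-I$. The quadratic function
\[
k(V)=\|V-U_j\|^2+\half\la G,VV^T\ra
\]
is strongly convex with modulus 1, and its minimal value is $\|U_j\|^2-\Tr\big(U_j(I+\half G)^{-1}U_j\big)$. By (\ref{grad}), $\nabla k(V_j)=\nabla F_j(V_j)$, whence $\min k\ge k(V_j)-\frac1{2N}$. We use the Golden--Thompson inequality $\Tr e^{X+X'}\le\Tr(e^Xe^{X'})$ for symmetric $X,X'$, and the bound $e^{-x}\le(1+x)^{-1}$ for $x>-1$:
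\begin{align}
\Tr e^{X_j}&\le\Tr\big(U_j(I+\half G)^{-1}U_j\big)=\Tr e^{X_{j-1}}-\min k\nonumber\\
&\le\Tr e^{X_{j-1}}-\|V_j-U_j\|^2-\half\la G,Q_j\ra+\tfrac1{2N}.\label{e1}
\end{align}
Next, the function $\Tr[\,\cdot\,]_+^p$ is convex, with gradient $pZ_j$ at $\wh P(V_j)$. Therefore
\begin{align}
\Tr P_j^p&\le\Tr[\wh P(V_j)]_+^p+(J+m)2^{-p}\nonumber\\
&\le\Tr P_{j-1}^p+\half\la Z_j,\cA(Q_j)-\Diag(s^j;I)\ra+\tfrac1{2N}.\label{e2}
\end{align}
When (\ref{e1}) and (\ref{e2}) are added, the terms $\la Z_j,\cA(Q_j)\ra$ cancel. We apply (\ref{optcond}), sum over $j\le i$, and use $\Phi_0\le2$ and the convexity of $\phi$. This gives
\begin{equation}\label{e3}
\Phi_i+\sum_{j\le i}\|V_j-U_j\|^2\le3+\frac i2\big[\la C,\ov Q\ra-\phi(\ov Z)-\ov\theta+1\big].
\end{equation}
{\bf 2$^o$.} By the update rules, and since $P_j\succeq\wh P(V_j)$,
\begin{gather*}
\tfrac i2\big(C-\cA^*(\ov Z)\big)=X_i-X_0\preceq\ln(\ov n\Phi_i)I,\\
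\tfrac i2\big(\cA(\ov Q)-\Diag(\ov s;I)\big)\preceq p(P_i-P_0)\preceq p\,\Phi_i^{1/p}I.
\end{gather*}
Both $\ln(\ov n\Phi_i)$ and $p\Phi_i^{1/p}$ are at most $2p+\Phi_i/8=i\eta_i/2$. To see this, bound these concave functions of $\Phi_i$ by their tangents at $8$ and at $2^p$, respectively. It follows that $\cA^*(\wh Z_i)\succeq C$ and $\cA(\ov Q)\preceq\Diag(\ov s+\eta_i\one;(1+\eta_i)I)$. Since $\ov s+\eta_i\one\in(\ov\theta+\eta_i)\cR$ and $\ov\theta\ge1$, the matrix $\wh Q_i$ is a certificate.

\smallskip\noindent
{\bf 3$^o$.} In particular $\la C,\wh Q_i\ra\le\Opt\le1$, so that $\la C,\ov Q\ra\le\la C,\wh Q_i\ra+\ov\theta-1+\eta_i$. By Ass3, $\phi(\ov Z)\ge\phi(\wh Z_i)-3\eta_i$. Substituting these bounds into (\ref{e3}) and noting that $3+2i\eta_i\le9p+\half\Phi_i$, we get (\ref{master}).\qed

All three terms on the left of (\ref{master}) are nonnegative. Hence the final gap is at most $18p/N\le\delta$, and $\Phi_i\le18p$ for all $i$. It remains to bound the cost of (\ref{auxprob}). The next statement is proved in Section \ref{sec:aux}.
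\begin{proposition}\label{inner}
Let $\|U\|^2+\Tr P^p\le18p$, and let $V_*$ be the minimizer of $F$. A point $V$ with $\|\nabla F(V)\|\le N^{-1/2}$ can be found in $p^{O(1)}\sqrt d$ steps in the general case, and in $p^{O(1)}\big(1+d^{1/3}\|U-V_*\|^{2/3}\big)$ steps in the box case.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{core}.} In the general case the total cost is $p^{O(1)}N\sqrt d$. In the box case, let $\varrho_j$ be the distance from $U_j$ to the minimizer of $F_j$. By (\ref{auxprob}) and strong convexity, $\varrho_j\le\|V_j-U_j\|+N^{-1/2}$, so (\ref{master}) gives $\sum_j\varrho_j^2\le18p+2$. By H\"older's inequality, the total cost is at most
\[
p^{O(1)}\Big(N+d^{1/3}\sum_{j\le N}\varrho_j^{2/3}\Big)\le p^{O(1)}\big(N+d^{1/3}N^{2/3}\big).
\]
It remains to recall that $N\le19p/\delta$.\qed

\section{Solving the auxiliary problems}\label{sec:aux}
In this section we prove Proposition \ref{inner}. We write $F_*=F(V_*)$, and for a differentiable function $f$ we put
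\[
\cD_f(V,\Delta)=f(V+\Delta)-f(V)-\la\nabla f(V),\Delta\ra .
\]
\subsection{Preliminaries}
{\bf The level set.} Taking $(s,\theta)=(\one,1)$ in (\ref{psi}) shows that $F(0)\le18p$. Since $C\preceq I$ and $\chi\ge0$,
\[
F(V)\ge\half\|V-2U\|^2-\|U\|^2+\psi(V).
\]
Hence $F(0)-F_*\le36p$, and $\half\|V-2U\|^2+\psi(V)\le36p$ on the set $\cL=\{V:F(V)\le F(0)\}$. In particular, both $\cL$ and $U$ lie in the ball $\cV=\{V:\|V\|\le17\sqrt p\}$.

Let $|V|$ be the gauge of the convex symmetric set $\{V:t(V)\in\cR\}$. Then $t(V)\in|V|^2\cR$, and $|V|\le\sqrt d\,\|V\|$ by Ass1 and Ass2. For $V\in\cL$, the bound $\psi(V)\le36p$ implies $\theta\le1+72p$ and $t_k(V)\le s_k+(36p)^{1/p}/b\le s_k+8p$. Thus
\begin{equation}\label{gauge}
|V|\le9\sqrt p\qquad\forall V\in\cL.
\end{equation}

\noindent{\bf Curvature of $\psi$.} Given a point $V'$ and a minimizer $(s,\theta)$ in (\ref{psi}) at this point, let $a_k=[\pi_k+b(t_k(V')-s_k)]_+$. Freezing $(s,\theta)$ gives a $C^2$ majorant of $\psi$ which touches it at $V'$. Since $2pb=1$ and $\la R_kV',\Delta\ra^2\le t_k(V')t_k(\Delta)$, the second derivative of this majorant at $V'$ in a direction $\Delta$ is at most
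\[
c(V',\Delta)=\sum_ka_k^{p-2}\big(a_k+t_k(V')\big)\,t_k(\Delta).
\]
A continuous univariate function with nonpositive upper second symmetric derivative is concave. This yields the right inequality in
\begin{equation}\label{curv}
\half\la z,t(\Delta)\ra\le\cD_\psi(V,\Delta)\le\half\sup_{V'\in[V,V+\Delta]}c(V',\Delta),
\end{equation}
where $z$ is taken at $V$. The left inequality is the gradient inequality for $\Psi$ at $t(V)$.

\smallskip\noindent{\bf Moderate numbers.} We call a quantity {\em moderate} if it does not exceed $\exp(p^{O(1)})$. The numbers $N,J,m,\ov n,d$ are moderate. On the ball $\|V\|\le200\sqrt p$, Ass2 implies that the norms of $[\wh P(V)]_+$, $Z(V)$, $\nabla F(V)$ and $\nabla^2\chi(V)$ are moderate. By (\ref{curv}) and the convexity of $\psi$, the Lipschitz constant of $\nabla F$ on this ball is moderate too. The procedures below use a priori bounds on such quantities; the absolute constants in these bounds can be read off the proofs.

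\smallskip\noindent{\bf Queries.} A {\em query} is a triple $(y,r,\zeta)$ with $y\in\cV$, $r>0$ and $0<\zeta\le9p$, such that $1/r$ and $1/\zeta$ are moderate and
\begin{itemize}
\item in the box case, $r=\frac1{100}(pd)^{-1/2}$;
\item in the general case, $|y|\le43\sqrt p$ and $dr^2\le8\zeta$.
\end{itemize}
With a query we associate the ball $\cO=\{V:\|V-y\|\le14r\}$. It lies inside the ball $\|V\|\le200\sqrt p$.

\begin{lemma}\label{psilem}
For every query and all $V,V+\Delta\in\cO$, with $z$ taken at $V$,
\[
\cD_\psi(V,\Delta)\le O(1)\,p\,\big[\la z,t(\Delta)\ra+\zeta r^{-2}\|\Delta\|^2\big].
\]
\end{lemma}
\pf By (\ref{curv}), it suffices to bound $c(V',\Delta)$ for $V'\in\cO$.

In the box case, $a_k=\pi_k-b+bt_k(V')$ with $\pi_k-b\ge\frac14$. Therefore $t_k(V')\le2pa_k$ and $c(V',\Delta)\le(1+2p)\sum_ka_k^{p-1}t_k(\Delta)$. As a function of $V'$, $\sqrt{a_k}$ is at least $\half$ and is $\sqrt{bd}$-Lipschitz. So $\ln(a_k^{p-1})$ is $\sqrt{8pd}$-Lipschitz, and it varies by less than 1 on $\cO$. Thus $a_k^{p-1}\le3z_k$, and the claim follows.

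In the general case, (\ref{optcond}) and Ass1 give
\[
\sum_ka_k^{p-1}\le1,\qquad\sum_ka_k^{p-1}t_k(V')\le|V'|^2,\qquad\sum_kt_k(V')\le J|V'|^2.
\]
Also, $a^{p-2}\le2a^{p-1}+2^{2-p}$ for $a\ge0$, $\ J\le2^p$, and $t_k(\Delta)\le d\|\Delta\|^2$. Hence
\[
c(V',\Delta)\le d\,(1+6|V'|^2)\|\Delta\|^2.
\]
It remains to note that $|V'|\le|y|+14r\sqrt d\le O(1)\sqrt p$ and $d\le8\zeta r^{-2}$.\qed

\subsection{Divergence of the Schatten norm}
To treat $\chi$ we need a matrix version of the scalar inequalities behind iterative refinement (\cite{AKPS}; see also \cite[Lemma 2.7]{JLS}). A general way to pass from such scalar inequalities to Schatten norms is provided by \cite{Hei}; we give a direct proof. Let $\|\cdot\|_{2p}$ be the Schatten norm, let $h(W)=\|W\|_{2p}^{2p}$, and put
\[
h_W(\Delta)=\la(WW^T)^{p-1},\Delta\Delta^T\ra+\la(W^TW)^{p-1},\Delta^T\Delta\ra+\|\Delta\|_{2p}^{2p}.
\]
\begin{lemma}\label{schatten}
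For all real matrices $W,\Delta$ of the same size, $h_W(\Delta/6)\le\cD_h(W,\Delta)\le h_W(2p\Delta)$.
\end{lemma}
\pf Let $q=2p$ and
\[
\sD=\begin{bmatrix}0&\Delta\\ \Delta^T&0\end{bmatrix},\quad \sW_\tau=\begin{bmatrix}0&W\\ W^T&0\end{bmatrix}+\tau\sD,\quad u(\tau)=\Tr(\sW_\tau^{q-2}\sD^2),\quad v=\Tr\sD^q.
\]
Then $\Tr\sW_\tau^q=2h(W+\tau\Delta)$ and $h_W(c\Delta)=c^2u(0)+\half c^qv$ for $c>0$.

\smallskip\noindent{\bf 1$^o$.} Let $(x_i,e_i)$ and $(y_j,f_j)$ be orthonormal eigenpairs of $\sW_0$ and $\sW_1$. Since $e_i^T\sD f_j=(y_j-x_i)e_i^Tf_j$, Taylor's formula gives
\[
2\cD_h(W,\Delta)=\sum_{i,j}(e_i^Tf_j)^2\big[y_j^q-x_i^q-qx_i^{q-1}(y_j-x_i)\big]=\sum_{i,j}(e_i^T\sD f_j)^2\,k(x_i,y_j),
\]
where $k(x,y)=q(q-1)\int_0^1(1-\tau)\big((1-\tau)x+\tau y\big)^{q-2}d\tau$. Let $a=\max[|x|,|y|]$. Then $|(1-\tau)x+\tau y|$ is at most $a$ on $[0,1]$, and is at least $|2\tau-1|a$ on one of the two halves of $[0,1]$. Integration gives $\frac14a^{q-2}\le k(x,y)\le\half q^2a^{q-2}$. Consequently,
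\begin{equation}\label{twoends}
\tfrac1{16}[u(0)+u(1)]\le\cD_h(W,\Delta)\le\tfrac14q^2[u(0)+u(1)].
\end{equation}
{\bf 2$^o$.} In an eigenbasis of $\sD$, convexity of $x\mapsto x^{q-2}$ and Jensen's inequality give
\[
\sD_{ii}^{q-2}=\big((\sW_1)_{ii}-(\sW_0)_{ii}\big)^{q-2}\le2^{q-3}\big[(\sW_0^{q-2})_{ii}+(\sW_1^{q-2})_{ii}\big].
\]
Multiplying by $\sD_{ii}^2$ and summing over $i$, we get $v\le2^{q-3}[u(0)+u(1)]$. By (\ref{twoends}), it follows that $h_W(\Delta/6)\le(\frac{16}{36}+3^{-q})\cD_h(W,\Delta)$. This proves the lower bound.

\smallskip\noindent{\bf 3$^o$.} In an eigenbasis of $\sW_\tau$, with eigenvalues $w_i$,
\[
u'(\tau)=\sum_{l=0}^{q-3}\sum_{i,j}w_i^lw_j^{q-3-l}\,\sD_{ij}(\sD^2)_{ij}.
\]
We apply the weighted arithmetic-geometric mean inequality to $|w_i|^l|w_j|^{q-3-l}$, use the symmetry in $i,j$, and then apply the Cauchy inequality:
\[
|u'(\tau)|\le(q-2)\sum_i|w_i|^{q-3}\sqrt{(\sD^2)_{ii}(\sD^4)_{ii}}.
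\]
Put $\vartheta=1/(q-2)$. By log-convexity of moments, the square root is at most $(\sD^2)_{ii}^{1-\vartheta}(\sD^q)_{ii}^{\vartheta}$. H\"older's inequality now gives $|u'|\le(q-2)u^{1-\vartheta}v^\vartheta$, whence $u(1)^\vartheta\le u(0)^\vartheta+v^\vartheta$. Considering separately the cases $v^\vartheta\le\vartheta u(0)^\vartheta$ and $v^\vartheta>\vartheta u(0)^\vartheta$, we get $u(1)\le3u(0)+q^{q-2}v$. By (\ref{twoends}), $\cD_h(W,\Delta)\le q^2u(0)+\frac14q^qv\le h_W(q\Delta)$.\qed

\subsection{Answering a query}
We fix a query $(y,r,\zeta)$ and put $F^\rho(V)=F(V)+\frac\rho2\|V-y\|^2$. The next lemma is the reason why the matrix variable affects the number of steps only through logarithms.
\begin{lemma}\label{refine}
Let $\rho\ge\zeta/(2r^2)$ be moderate. Given $u$ with $\|u-y\|\le3r$ and $\|\nabla F^\rho(u)\|\le5\rho r$, one can find in $p^{O(1)}$ steps a point $u'$ with $\|\nabla F^\rho(u')\|\le\rho r$.
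\end{lemma}
\pf By strong convexity, the level set $\{V:F^\rho(V)\le F^\rho(u)\}$ lies within distance $10r$ of $u$, and thus in the interior of $\cO$. We show that from any point $V$ of this set, $p^{O(1)}$ steps reduce the residual $F^\rho(V)-\min F^\rho$ by the factor $1-p^{-O(1)}$. The lemma then follows after $p^{O(1)}$ repetitions, since the initial residual, $1/(\rho r)$, and the Lipschitz constant of $\nabla F^\rho$ on $\cO$ are all moderate.

\smallskip\noindent{\bf 1$^o$. A model.} With $W$ given by (\ref{Wdef}), set
\begin{gather*}
M=(1+\rho)I+\cA^*(Z(V)),\qquad\Sigma=b\,V^TE^T(WW^T)^{p-2}EV,\\
f(\Delta)=\la M,\Delta\Delta^T\ra+\|E\Delta\Sigma^{1/2}\|^2+\|E\Delta\|_{2p}^{2p}.
\end{gather*}
Note that $(WW^T)^{p-1}=Y$ and that $\Sigma$ is the lower right block of $(W^TW)^{p-1}$. Hence
\[
f(\Delta)=(1+\rho)\|\Delta\|^2+\la z,t(\Delta)\ra+h_W([0,E\Delta]),
\]
while
\[
\cD_{F^\rho}(V,\Delta)=\half\la(2+\rho)I-C,\Delta\Delta^T\ra+\cD_\psi(V,\Delta)+\cD_h\big(W,[0,\sqrt b\,E\Delta]\big).
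\]
We compare these expressions using Ass2, (\ref{curv}), Lemmas \ref{psilem} and \ref{schatten}, and $\zeta r^{-2}\le2\rho$. For some $\kappa=p^{O(1)}$ we obtain
\begin{equation}\label{sand}
f(\Delta/\kappa)\le\cD_{F^\rho}(V,\Delta)\ \ \mbox{for all }\Delta,\qquad\cD_{F^\rho}(V,\Delta)\le f(\kappa\Delta)\ \ \mbox{if }V+\Delta\in\cO.
\end{equation}
{\bf 2$^o$. Splitting the model into blocks.} We compute the eigenvalue decompositions
\[
M^{-1/2}E^TEM^{-1/2}=O_1\Diag(\alpha)O_1^T,\qquad\Sigma=O_2\Diag(\beta)O_2^T
\]
and substitute $\Delta=M^{-1/2}O_1\Xi O_2^T$. Then
\[
f(\Delta)=\sum_{i,j}(1+\alpha_i\beta_j)\Xi_{ij}^2+\|\Diag(\alpha)^{1/2}\Xi\|_{2p}^{2p}.
\]
Choose a moderate $\Upsilon\ge4$ which bounds all $\alpha_i$ and $\beta_j$, and which bounds $4\kappa^2\|\Xi\|^2$ whenever $V+\Delta\in\cO$. Round each $\alpha_i$ and $\beta_j$ down to zero if it is below $1/\Upsilon$, and down to an integer power of 2 otherwise. Grouping rows and columns by the rounded values splits $\Xi$ into $n_*\le p^{O(1)}$ blocks $\Xi^\iota$, with rounded values $\alpha^\iota,\beta^\iota$. Denoting singular values by $\sigma_l(\cdot)$, we put
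\[
\wt f(\Delta)=\sum_\iota\sum_l\max\Big[(1+\alpha^\iota\beta^\iota)\,\sigma_l^2(\Xi^\iota),\ (\alpha^\iota)^p\sigma_l^{2p}(\Xi^\iota)\Big].
\]
Note that $\wt f(\tau\Delta)\le\tau^2\wt f(\Delta)$ for $0\le\tau\le1$. We claim that
\begin{equation}\label{round}
\wt f(\Delta)\le n_*f(\Delta)\ \ \mbox{for all }\Delta,\qquad f(\Delta)\le\wt f(5n_*\Delta)\ \ \mbox{if }4\|\Xi\|^2\le\Upsilon.
\end{equation}
The first inequality holds because we rounded down, and the Schatten norm of a submatrix does not exceed that of the matrix. For the second, observe that $1+\alpha_i\beta_j\le4(1+\alpha^\iota\beta^\iota)$ on block $\iota$; indeed, if one of the two factors was rounded to zero, then $\alpha_i\beta_j\le1$. Further, by the triangle inequality,
\[
\|\Diag(\alpha)^{1/2}\Xi\|_{2p}\le\Upsilon^{-1/2}\|\Xi\|+\sum_\iota\sqrt{2\alpha^\iota}\,\|\Xi^\iota\|_{2p}.
\]
The $2p$-th power of the right hand side is at most
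\[
(4\|\Xi\|^2/\Upsilon)^p+(3n_*)^{2p}\max_\iota\,(\alpha^\iota)^p\|\Xi^\iota\|_{2p}^{2p}\le\|\Xi\|^2+\wt f(3n_*\Delta).
\]
Hence $f(\Delta)\le5\wt f(\Delta)+\wt f(3n_*\Delta)\le\wt f(5n_*\Delta)$, as claimed.

Let $\wh f(\Delta)=\wt f(\Delta/(\kappa n_*))$ and $\wh\kappa=5\kappa^2n_*^2$. By (\ref{sand}) and (\ref{round}),
\begin{equation}\label{sand2}
\wh f(\Delta)\le\cD_{F^\rho}(V,\Delta)\ \ \mbox{for all }\Delta,\qquad\cD_{F^\rho}(V,\Delta)\le\wh f(\wh\kappa\Delta)\ \ \mbox{if }V+\Delta\in\cO.
\end{equation}
{\bf 3$^o$. The descent step.} The problem $\min_\Delta\{\la\nabla F^\rho(V),\Delta\ra+\wh f(\Delta)\}$ splits over the blocks $\Xi^\iota$. By von Neumann's trace inequality, one singular value decomposition per block reduces it to univariate problems
\[
\min_{x\ge0}\big\{\max[c_1x^2,c_2x^{2p}]-c_3x\big\},
\]
which have closed form solutions. Thus $p^{O(1)}$ steps yield its minimizer $\Delta_*$. Denote its optimal value by $-v$. By the first part of (\ref{sand2}), $v\ge F^\rho(V)-\min F^\rho$. By the second part, if $0\le\tau\le\wh\kappa^{-2}$ and $V+\tau\Delta_*\in\cO$, then
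\[
F^\rho(V+\tau\Delta_*)\le F^\rho(V)+\tau\la\nabla F^\rho(V),\Delta_*\ra+\wh\kappa^2\tau^2\wh f(\Delta_*)\le F^\rho(V)-\tau v.
\]
Such a point belongs to the level set, so it is not on the boundary of $\cO$. Therefore the whole segment $0\le\tau\le\wh\kappa^{-2}$ stays in $\cO$. Passing to $V+\wh\kappa^{-2}\Delta_*$ multiplies the residual by at most $1-\wh\kappa^{-2}$.\qed

\begin{lemma}\label{cut}
For every query one can find in $p^{O(1)}$ steps a point $u$ such that $g=\nabla F(u)$ satisfies
\begin{equation}\label{cutineq}
\la g,y-u\ra\ge r\|g\|-\zeta.
\end{equation}
\end{lemma}
\pf We maintain a pair $(u,\rho)$ with $\|\nabla F^\rho(u)\|\le\rho r$, starting from $u=y$ and the moderate value $\rho=\|\nabla F(y)\|/r+\zeta/r^2$. As long as $\|u-y\|<3r$ and $\rho>\zeta/r^2$, we halve $\rho$. For the new value of $\rho$ we have $\|\nabla F^\rho(u)\|\le2\rho r+3\rho r$, so Lemma \ref{refine} restores the invariant. There are $p^{O(1)}$ halvings.

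Upon termination, $\|g/\rho-(y-u)\|\le r$. Hence
\[
r\|g\|-\la g,y-u\ra\le\|g\|\,\big(2r-\|g\|/\rho\big).
\]
If $\|u-y\|\ge3r$, then $\|g\|/\rho\ge2r$ and the right hand side is nonpositive. Otherwise $\rho\le\zeta/r^2$, and the right hand side is at most $\rho r^2\le\zeta$.\qed

\subsection{Proof of Proposition \ref{inner}}
We minimize $F$ in {\em phases}. A phase has parameters $\Gamma>0$, $r>0$ and an integer $T\ge1$, and we put $\zeta=\Gamma/(2T)$. It updates points $x\in\cL$ and $w\in\cV$ by repeating the following iteration $3T$ times.
\begin{itemize}
\item[{\bf 1)}] Set $y=x+(w-x)/T$, and get $u$ and $g$ from Lemma \ref{cut}. If $g=0$, then $u=V_*$ and we are done.
\item[{\bf 2)}] If $F(u)\le F(x)-\zeta$, replace $x$ with $u$ (a {\em serious} iteration).
\item[{\bf 3)}] Otherwise, replace $w$ with the projection of $w-Tr\,g/\|g\|$ onto $\cV$ (a {\em null} iteration).
\end{itemize}
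\begin{quote}
(!) {\sl If $F(x)-F_*\le2\Gamma$ and $\|w-V_*\|^2\le T^3r^2$ at the start of a phase, then $F(x)-F_*\le\Gamma$ at its end.}
\end{quote}
Suppose, on the contrary, that $F(x)-F_*>\Gamma$ at the end of the phase, and thus throughout it. Then there are fewer than $\Gamma/\zeta=2T$ serious iterations. At a null iteration, put $y_*=x+(V_*-x)/T$. By convexity,
\[
F(y_*)\le F(x)-2\zeta<F(u)-\zeta,\qquad\mbox{so that}\qquad\la g,u-y_*\ra>\zeta.
\]
Adding (\ref{cutineq}) gives $\la g,y-y_*\ra>r\|g\|$, that is, $\la g,w-V_*\ra>Tr\|g\|$. Since $V_*\in\cV$, the iteration reduces $\|w-V_*\|^2$ by at least $T^2r^2$. So there are at most $T$ null iterations, and fewer than $3T$ iterations in all. This contradiction proves (!).

A {\em run} starts at $x=0$ and performs phases with $\Gamma=18p,\,9p,\,9p/2,\dots$. It stops when $\Gamma$ is so small that $F(x)-F_*\le\Gamma$ implies $\|\nabla F(x)\|\le N^{-1/2}$. Since $F$ is strongly convex and the Lipschitz constant of $\nabla F$ on $\cV$ is moderate, $1/\Gamma$ remains moderate. Thus a run has $p^{O(1)}$ phases and costs $p^{O(1)}T$ steps. Recall that $F(0)-F_*\le36p$, so the first condition of (!) holds in the first phase.

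{\em General case.} We take $T=\lceil\sqrt d\,\rceil$, and start each phase with $w=x$ and $r^2=4\Gamma/T^3$. Then $dr^2\le8\zeta$, and by (\ref{gauge}),
\[
|y|\le|x|+\sqrt d\,\|w-x\|/T\le43\sqrt p.
\]
So the triples $(y,r,\zeta)$ are queries. If $F(x)-F_*\le2\Gamma$, strong convexity gives $\|x-V_*\|^2\le4\Gamma=T^3r^2$. By induction, (!) applies to every phase, and a single run suffices.

{\em Box case.} We take $r=\frac1{100}(pd)^{-1/2}$ and start each phase with $w=U$. We perform runs with $T=1,2,4,\dots$ until a run ends with $\|\nabla F(x)\|\le N^{-1/2}$. By (!), this happens at the latest when $T^3\ge10^4pd\,\|U-V_*\|^2$. All these $T$ are moderate, so the triples $(y,r,\zeta)$ are queries. The total cost is $p^{O(1)}\big(1+d^{1/3}\|U-V_*\|^{2/3}\big)$.\qed

\section{Proofs for Sections \ref{sec:est} and \ref{sec:main}}\label{sec:proofs}
\subsection{Proof of Lemma \ref{equiv}}
Feasibility for (\ref{lin}) implies $\Theta\succeq0$. Restricting the quadratic form of the matrix in (\ref{lin}) to vectors $[u;x;Ax]$ gives the form of the matrix in (\ref{pol}). This proves one implication.

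Conversely, let $(\lambda,\mu,\Theta)$ be feasible for (\ref{pol}). Put $M=M_\mu+A^T\Theta A$ and $G=M^\dagger B^T$. By the Schur complement lemma, $MG=B^T$ and $\Lambda_\lambda\succeq\frac14G^TMG$. The matrix (\ref{Hform}) is $H=\Theta AG$, and so $B-H^TA=G^TM_\mu$. The form of the matrix in (\ref{lin}) at a vector $[u;x;y]$ therefore equals
\[
u^T\big(\Lambda_\lambda-\tfrac14G^TMG\big)u+\big\|M_\mu^{1/2}(x+\half Gu)\big\|^2+\big\|\Theta^{1/2}(y+\half AGu)\big\|^2,
\]
which is nonnegative.\qed

\subsection{Proof of Theorem \ref{main}}\label{sec:proofmain}
{\bf 1$^o$. Rounding.} We first ensure Ass1 and find $z^{\rm r}\ge0$ such that
\begin{equation}\label{ref}
\phi_\cR(z^{\rm r})\le1,\qquad R_k\preceq d\sum_iz^{\rm r}_iR_i\quad\forall k.
\end{equation}

In the general case, let $s^\circ>0$ maximize $\sum_k\ln s_k$ over $\cR$. By the optimality conditions, $\sum_ks_k/s_k^\circ\le J$ on $\cR$. Dividing $R_k$ and the $k$-th coordinate of $\cR$ by $s^\circ_k$, and multiplying $z_k$ by $s_k^\circ$, we get an equivalent problem which satisfies Ass1. Now (\ref{ref}) holds with $z^{\rm r}=\one/J$ and $d=J$.

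In the box case Ass1 holds as it stands, and we may discard those $T_k$ and $S_\ell$ which are zero. We find a probability vector $\mu$ such that $T_k\preceq2\min[K,n]M_\mu$ for all $k$. If $K\le n$, the uniform vector will do. Otherwise we use the iteration and the argument of \cite{CCLY}. Put $f_k(\mu)=\Tr(T_kM_\mu^{-1})/n$ and define probability vectors by
\[
\mu^0=\one/K,\qquad\mu_k^{j+1}=\mu_k^jf_k(\mu^j).
\]
For $v\ne0$, the function $(v^TM_\mu^{-1}v)^{-1}=\min_x\{x^TM_\mu x:v^Tx=1\}$ is positive and concave in $\mu>0$. Hence $f_k$ is a sum of log-convex functions, and is itself log-convex. Let $\mu$ be the average of $\mu^0,\dots,\mu^{i-1}$ with $i=\lceil\log_2K\rceil$. Then
\[
\ln f_k(\mu)\le\frac1i\sum_{j<i}\ln f_k(\mu^j)=\frac1i\ln(\mu_k^i/\mu_k^0)\le\ln2,
\]
and so $T_k\preceq2nM_\mu$. In the same way we find a probability vector $\lambda$ with $S_\ell\preceq2\min[L,\nu]\Lambda_\lambda$ for all $\ell$. Now (\ref{ref}) holds with $z^{\rm r}=\half[\lambda;\mu]$ and $d=4D$.

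In both cases, let $Z^{\rm r}=\Diag(z^{\rm r};I_m/m)$ and $M^{\rm r}=\cA^*(Z^{\rm r})$. Then
\[
\phi(Z^{\rm r})\le2,\qquad M^{\rm r}\succ0,\qquad R_k\preceq dM^{\rm r},\qquad E^TE\preceq mM^{\rm r}.
\]
{\bf 2$^o$. Normalization.} Suppose we know a number $u>0$ and a feasible $Z'$ with $\phi(Z')\le u$. Conjugation by $\Diag(I_\nu,-I_n)$ preserves $\cA^*(Z')$ and changes the sign of $C$, so $\pm C\preceq\cA^*(Z')$. Put $Z^\circ=Z^{\rm r}+Z'/u$ and $G=\cA^*(Z^\circ)^{-1/2}$. The problem with the data
\[
GR_kG,\qquad EG,\qquad GCG/u
\]
is $d$-normalized. Its maps $\cA$ and $\cA^*$ are evaluated through the original ones, with two more matrix products. If $Z$ is feasible and $Q$ is a certificate for this problem, then $uZ$ is feasible and $GQG$ is a certificate for the original one. Thus Proposition \ref{core} supplies, for the original problem, a feasible $\wh Z$ and a certificate $\wh Q$ with
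\[
\phi(\wh Z)-\la C,\wh Q\ra\le\delta u.
\]
{\bf 3$^o$. Restarts.} Let $\tau=\max_v\{v^TCv:v^TM^{\rm r}v=1\}$, and let $v$ be a maximizer. Since $B\ne0$, we have $\tau>0$. We start with $Z'=\tau Z^{\rm r}$ and $u=2\tau$. The matrix $vv^T/\max[d,m]$ is a certificate, so $u\le2\max[d,m]\Opt$.

We apply 2$^o$ with $\delta=\frac14$. If $\phi(\wh Z)\le u/2$, we replace $(Z',u)$ with $(\wh Z,u/2)$ and repeat. Since always $u\ge\Opt$, this happens at most $\log_2(2\max[d,m])$ times. When it does not happen, we have $\Opt\ge\la C,\wh Q\ra>u/4$.

We then apply 2$^o$ once more, with $\delta=\varepsilon/8$, and set $\underline{\Opt}=\la C,\wh Q\ra$. Now $\phi(\wh Z)-\underline{\Opt}\le\varepsilon\Opt/2$. This implies $\underline{\Opt}\ge\Opt/2$, and therefore $\phi(\wh Z)\le(1+\varepsilon)\underline{\Opt}$.

FPM is called $O(1)\mathfrak L$ times, always with $\delta\ge\varepsilon/8$ and $p\le O(1)\mathfrak L$. The rest of the computation takes $O(1)\mathfrak L$ steps. Bounds (i) and (ii) follow from Proposition \ref{core}.\qed

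\end{document}
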